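# Sharp Stock Thresholds for Deal Splitting with Packages and Minimum Membership Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In *deal splitting with packages (DSP)*, a buyer fills an order for $R$ goods at minimum cost, and each seller assembles its packages from one limited stock. Approximation schemes are known for fixed $R$ when the packages do not compete for stock. When they do, even feasibility is NP-hard. We ask by what factor the stock must be enlarged before every feasible order can be filled *completely* in polynomial time, and we find the threshold, assuming P $\neq$ NP.

For every fixed $R\ge2$ the threshold is $2$. With $2+\varepsilon$ times the stock we fill the order at $1+\varepsilon$ times the optimal cost, while any constant factor below $2$ is NP-hard to achieve at any cost. When $R$ is part of the input the threshold is $e\ln R$, where $e=2.718\ldots$. With $(e+\varepsilon)\ln R+O_\varepsilon(1)$ times the stock we obtain cost ratio $(1+\varepsilon)\ln R+O_\varepsilon(1)$, while $(e-\varepsilon)\ln R$ is NP-hard to achieve, even for one seller. We also find both thresholds when no package takes more than $1/B$ of its seller's stock, for any fixed integer $B$. As a consequence, the approximability threshold of *minimum membership set cover* on $R$ elements is $e\ln R$.

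## 1 Introduction

A seller in a reverse auction may offer several packages that come from the same warehouse, so that buying one reduces the availability of the others. Shachnai, Shmueli and Sayegh [SSS-04] modeled this by *deal splitting with packages (DSP)*.

A buyer needs $n_j\ge1$ units of good $j$, for $1\le j\le R$. Seller $i$, $1\le i\le m$, holds $T_{ij}$ units of good $j$ and offers a set $P_i$ of packages. A package $p$ has cost $c_p\ge0$ and contains $a_{pj}\in\{0,\dots,n_j\}$ units of good $j$. There are $N$ packages in all, and numbers are given in binary. A *deal* $\mathbf x$ buys an integral number $x_p\ge0$ of copies of each package. Its cost and its *loads* are
$$c(\mathbf x)=\sum_pc_px_p,\qquad \ell_{ij}(\mathbf x)=\sum_{p\in P_i}a_{pj}x_p .$$
The deal *covers* the order if $\sum_i\ell_{ij}(\mathbf x)\ge n_j$ for all $j$. It is *$\lambda$-feasible* if, in addition, $\ell_{ij}(\mathbf x)\le\lambda T_{ij}$ for all $i,j$. An instance is *feasible* if it has a 1-feasible deal, and $OPT$ is the least cost of such a deal.

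Shared stock is what distinguishes DSP from a covering integer program with multiplicity constraints. The schemes of [SSS-04] apply when this feature is absent: either the stock is unlimited, or each package has its own multiplicity bound. Some restriction is unavoidable. With one seller, one good and $T_{11}=n_1$, deciding feasibility is the NP-hard unbounded subset sum problem [Lu-75].

Suppose that the buyer must have the whole order, but the sellers can restock. *How much extra stock makes the general problem tractable?* That is, for which $\lambda$ can we find a $\lambda$-feasible deal in every feasible instance, and how close to $OPT$ can its cost be?

We delete empty packages and packages that exceed their seller's stock, and omit all terms with $T_{ij}=0$. For an integer $B\ge1$, an instance has *width at least $B$* if $a_{pj}\le T_{ij}/B$ for all $i$, $j$ and $p\in P_i$. Thus $B=1$ is the general problem. Let $\gamma_B>1$ be the solution of
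$$\gamma\ln\gamma-\gamma+1=1/B .\tag{1}$$
Then $\gamma_1=e$, $\gamma_2\approx2.16$, and $\gamma_B=1+\sqrt{2/B}+O(1/B)$.

### 1.1 Our Results

Throughout, $B$ and $\varepsilon>0$ are constants. Our algorithms are deterministic, and their guarantees are for feasible instances of width at least $B$.

**A Fixed Number of Goods:** In Section 2 we give a polynomial time scheme that covers the order at cost at most $(1+\varepsilon)OPT$. Each seller supplies at most $1+\varepsilon$ times its stock, plus *one package*. The deal is therefore $(1+1/B+\varepsilon)$-feasible. For $R\ge2$ and any constant $1\le\lambda<1+1/B$, finding a $\lambda$-feasible deal is NP-hard.

**Many Goods:** In Section 3 we find, for arbitrary $R$ and $m$, a deal that is $\big((\gamma_B+\varepsilon)\ln R+O_\varepsilon(1)\big)$-feasible and costs at most $\big((1+\varepsilon)\ln R+O_\varepsilon(1)\big)OPT$. Both leading constants are optimal unless P $=$ NP. For the cost, this follows from the hardness of set cover [DS-14]. For the stock, we prove that finding a $(\gamma_B-\varepsilon)\ln R$-feasible deal is NP-hard, regardless of its cost.

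**Minimum Membership Set Cover:** In this problem we must cover $R$ elements by sets from a given family, minimizing the largest number of chosen sets that contain one element. We show that ratio $(e+\varepsilon)\ln R$ is achievable and that ratio $(e-\varepsilon)\ln R$ is NP-hard. Its threshold thus exceeds that of set cover by a factor of exactly $e$.

**Techniques:** For fixed $R$, we buy a few cheap parts of an optimal deal a second time. The surplus absorbs the rounding errors of a dynamic program. Creating room for rounding at a small cost was used for packing by Dobzinski and Nisan [DN-10].

The constant $e$ has a simple intuition. Covering $R$ goods by sampling requires a mean load of about $\ln R$, and the largest of $R$ independent Poisson variables with this mean is about $e\ln R$. Our algorithm uses conditional expectations [Ra-88], with an estimator that enforces each seller's limit separately and so avoids a union bound over the sellers.

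The lower bound follows the set cover reductions of Lund and Yannakakis [LY-94], Feige [Fe-98] and Moshkovitz [Mo-15]. Their partition systems force an inconsistent cover to use many sets. We add a second system, obeying the same size bound, in which that many sets must overload some element. We construct both by the splitting method of Naor, Schulman and Srinivasan [NSS-95].

### 1.2 Related Work

**Deal Splitting:** For general DSP with fixed $R$, [SSS-04] gives a pseudo-polynomial exact algorithm. The approximation schemes there, and in the full version with Kulik [KS$^+$11], treat subclasses. We know of no earlier study of the extra stock that the general problem requires.

**Covering/Packing Integer Programs:** Kolliopoulos and Young [KY-05] satisfy $R$ covering constraints with cost ratio $O(\varepsilon^{-2}\log R)$. They exceed each packing constraint by a factor $1+\varepsilon$ plus the sum of its coefficients. In DSP, this allows an extra copy of every package of a seller. Direct randomized rounding, with a union bound, uses $O(\log(mR))$ times the stock.

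Schemes with resource augmentation, such as those of Brinkop et al. [BC$^+$26], allow small violations of the constraints. For a covering constraint this leaves part of the order unfilled, which we do not permit. Sharp thresholds for a different relaxation, number partitioning with split items, appear in [BM$^+$24].

**Set Cover:** Dinur and Steurer [DS-14] completed the proof that approximating set cover within $(1-\varepsilon)\ln R$ is NP-hard. Kuhn et al. [KR$^+$05] introduced minimum membership set cover and transferred the $\ln R$ lower bound to it. They also gave an LP rounding algorithm with ratio $(1+O(1/\sqrt z))(\ln R+1)$, where $z$ is the fractional optimum. These bounds meet as $z\to\infty$. To our knowledge, no lower bound above $\ln R$ was known.

## 2 Deal Splitting with a Fixed Number of Goods

### 2.1 Approximation Scheme

Fix $R$ and $\varepsilon\in(0,1]$. Let $K=\lceil(R+2)/\varepsilon\rceil$ and $T_{\max}=\max_{i,j}T_{ij}$. A *lot* consists of $2^r$ copies of one package, for an integer $r\ge0$ with $2^r\le T_{\max}$.

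(i) Guess a deal $\mathbf s$ made of at most $(R^2+1)(K+1)$ lots. Also guess $R$ *spare* lots $\mathbf d_1,\dots,\mathbf d_R$, any of which may be empty. Let $M_j$ be the amount of good $j$ in $\mathbf d_j$.

(ii) Call a deal $\mathbf z$ *admissible* if

- every $z_p$ has the form $k2^r$, for integers $0\le k\le2K$ and $r\ge0$ with $2^r\le T_{\max}$;
- $a_{pj}z_p\le2KM_j$ for all $p,j$;
- for all $i,j$,
$$\sum_{p\in P_i}\left\lfloor\frac{NK\,a_{pj}(s_p+z_p)}{T_{ij}}\right\rfloor\le N(K+1).\tag{2}$$

The *profile* of $\mathbf z$ is the vector whose $j$-th entry is $\sum_p\lfloor Na_{pj}z_p/M_j\rfloor$, or $0$ if $M_j=0$. For each attainable profile, find a cheapest admissible $\mathbf z$, and form the candidate $\mathbf s+\mathbf z+\mathbf d_1+\dots+\mathbf d_R$.

(iii) Call a candidate *acceptable* if it covers the order, and deleting at most one copy of one package per seller leaves every load at most $(1+\varepsilon)T_{ij}$. Output the cheapest acceptable candidate over all guesses.

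### 2.2 Analysis of the Scheme

**Lemma 2.1** *The scheme runs in polynomial time.*

**Proof:** There are at most $N(1+\log_2T_{\max})$ different lots, and we guess a constant number of them.

Step (ii) is a dynamic program that processes the packages seller by seller. A state records the partial profile and the $R$ partial sums in (2) for the current seller. These sums are reset when we move to the next seller. Each stage has at most $(2KN^2+1)^R(N(K+1)+1)^R$ states, and each $z_p$ has polynomially many possible values. We keep a cheapest partial deal for every state.

Acceptability is checked by trying each possible deletion for each seller. ∎

**Lemma 2.2** *In a feasible instance, there are a guess and an admissible $\mathbf z$ such that:*

*(a) $\mathbf s+\mathbf z$ covers the order and costs at most $(1+1/K)OPT$;*

*(b) every spare lot costs at most $OPT/K$;*

*(c) each spare lot of seller $i$ contains at most $T_{ij}/K$ units of every good $j$, except possibly for one, which is a single copy of a package.*

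**Proof:** Let $\mathbf x^*$ be optimal, and note that $x_p^*\le T_{\max}$. If $x^*_p<2K$, regard each copy of $p$ as a lot. Otherwise, choose $r$ with $K2^r\le x_p^*<2K2^r$, and take $\lceil x_p^*/2^r\rceil$ lots of $2^r$ copies. The resulting deal $\hat{\mathbf x}$ has at most $2K$ lots per package, and
$$\mathbf x^*\le\hat{\mathbf x}\le(1+1/K)\mathbf x^* .$$

Call a lot of $\hat{\mathbf x}$ *expensive* if it costs more than $OPT/K$. Call a lot of seller $i$ *large* if it contains more than $T_{ij}/K$ units of some good $j$. There are at most $K+1$ expensive lots, and each seller has at most $R(K+1)$ large lots. A lot with more than one copy has at most $x_p^*/K$ copies, so it is not large.

Choose the spare lots in order. For $j=1,\dots,R$, let $\mathcal S_j$ consist of all expensive lots and all large lots of the sellers of $\mathbf d_1,\dots,\mathbf d_{j-1}$. Among the lots of $\hat{\mathbf x}$ outside $\mathcal S_j$, let $\mathbf d_j$ be one containing the most of good $j$. If there is none, let $\mathbf d_j$ be empty. This gives (b). Only the first spare lot of a seller can be large, which gives (c).

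Let $\mathbf s$ be the sum of the lots in $\mathcal S_R$, of which there are at most $(R^2+1)(K+1)$, and let $\mathbf z=\hat{\mathbf x}-\mathbf s$. Then (a) and (2) hold. Since $\mathcal S_j\subseteq\mathcal S_R$, every lot of $\mathbf z$ contains at most $M_j$ units of good $j$. Hence $\mathbf z$ is admissible. ∎

**Theorem 2.3** *For fixed $R$ and $\varepsilon$, given a feasible DSP instance, the scheme finds in polynomial time a deal of cost at most $(1+\varepsilon)OPT$ that covers the order. Apart from at most one copy of one package per seller, its loads are at most $(1+\varepsilon)T_{ij}$. If the width is at least $B$, the deal is $(1+1/B+\varepsilon)$-feasible.*

**Proof:** Take the guess and the deal $\mathbf z$ of Lemma 2.2. Let $\mathbf z'$ be the deal found for the profile of $\mathbf z$. Each of the $N$ floors in a profile entry loses less than 1, so
$$\sum_pa_{pj}z'_p\ge\sum_pa_{pj}z_p-M_j .$$
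This also holds if $M_j=0$, since both sums are then zero. The spare lot $\mathbf d_j$ supplies $M_j$ units, so the candidate covers the order.

By (2), the loads of $\mathbf s+\mathbf z'$ are at most $(1+2/K)T_{ij}$. Apart from one package per seller, the spare lots add at most $RT_{ij}/K$. The candidate is therefore acceptable. As $c(\mathbf z')\le c(\mathbf z)$, it costs at most $(1+(R+1)/K)OPT$. ∎

### 2.3 Hardness

**Theorem 2.4** *Fix integers $R\ge2$ and $B\ge1$, and a constant $1\le\lambda<1+1/B$. Among DSP instances with $R$ goods and width at least $B$, it is NP-hard to distinguish feasible instances from those with no $\lambda$-feasible deal.*

**Proof:** It suffices to treat $R=2$, since a good can be duplicated. Take a Subset Sum instance with positive integers $b_1,\dots,b_r$ and target $b$. Let $D=2B+1$, and choose an integer $W>\max(b,B\sum_hb_h)$. Let $w_1,\dots,w_m$, with $m=2r$, be the numbers $WD^h+b_h$ and $WD^h$ for $1\le h\le r$. Put $w=b+W\sum_hD^h$, and consider the equation
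$$\sum_ik_iw_i=w,\qquad k_i\in\{0,\dots,B\}.\tag{3}$$
Reducing modulo $W$ shows that in any solution the terms $b_h$ sum to $b$. Comparing digits in base $D$ then shows that the two multiplicities for each $h$ sum to 1. Conversely, a subset with sum $b$ gives a solution. So (3) is solvable exactly when the Subset Sum instance is.

Let $A=\max(w,w_1,\dots,w_m)$. Since $\lambda B<B+1$, there is an integer $H\ge A$, with $H=O(A)$, such that $(B+1)H>\lambda B(H+A)$. Seller $i$ has $B(H+A)$ units of each good, and offers the packages $(H+w_i,H-w_i)$ and $(H,H)$. The order is $(mBH+w,\ mBH-w)$. The width is at least $B$.

A solution of (3) gives a 1-feasible deal: buy $k_i$ copies of the first package and $B-k_i$ of the second from seller $i$.

In a $\lambda$-feasible deal, the limit on good 1 allows at most $B$ copies per seller. Every package has $2H$ units in total, and the order has $2mBH$. Hence every seller supplies exactly $B$ copies, and both demands are met with equality. This gives a solution of (3). ∎

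## 3 Deal Splitting with Many Goods

### 3.1 Approximation Algorithm

#### 3.1.1 Overview of the Algorithm

Fix rational numbers $\eta\in(0,1/2]$ and $\gamma\in[\gamma_B,\gamma_B+\eta]$. In particular, $\gamma<4$. Let
$$\alpha_0=(1-\eta)^{-3}\ln(8R/\eta^2),$$
choose an integer $\alpha\in[\alpha_0,\alpha_0+2]$, and put $\Lambda=\lceil\gamma\alpha\rceil$.

(i) Find an optimal solution $\mathbf x$ of
$$(LP)\qquad\min\Big\{c(\mathbf x):\ \sum_i\ell_{ij}(\mathbf x)\ge n_j\ \ \forall j,\quad \ell_{ij}(\mathbf x)\le T_{ij}\ \ \forall i,j,\quad\mathbf x\ge0\Big\}.$$
Call $p$ *heavy* if $x_p\ge1$, and *light* if $0<x_p<1$.

(ii) Buy $\lceil x_p/\eta\rceil\le2x_p/\eta$ copies of each heavy package. This covers every good $j$ of which the heavy packages supply at least $\eta n_j$ units in $\mathbf x$. Let $J$ be the set of the other goods.

(iii) Visit the sellers in order, and buy light packages from each so as to cover $J$, as specified in Lemma 3.3.

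To guide Step (iii), consider a random sale. Each light package $p$ has $\alpha$ trials, each of which independently buys one copy with probability $x_p$. For seller $i$, let $C_i$ be the cost of its sale and $X_{ij}$ the amount of good $j$ in it. Define
$$F_{ij}=\prod\Big(1-(1-\eta)\frac{a_{pj}}{n_j}\Big),\qquad Z_i=\gamma^{-B\Lambda}\sum_j\prod\Big(1+(\gamma-1)\frac{Ba_{pj}}{T_{ij}}\Big),$$
where both products range over the successful trials of seller $i$. By convexity, $t^y\le1+(t-1)y$ for $t>0$ and $y\in[0,1]$. Therefore
$$\eta^{X_{ij}/n_j}\le F_{ij}\le1,\qquad Z_i\ge\gamma^{B(X_{ij}/T_{ij}-\Lambda)} .\tag{4}$$
In particular, $Z_i\le1$ implies $X_{ij}\le\Lambda T_{ij}$ for all $j$.

Finally, put
$$\mu_{ij}=(1-\eta)\frac{\mathbb E X_{ij}}{n_j},\qquad g_{ij}=\frac{\mathbb EF_{ij}}{1-\mathbb E[Z_i(1-F_{ij})]},\qquad h_i=\frac{\mathbb EC_i}{1-\mathbb EZ_i}.$$

#### 3.1.2 Analysis

**Lemma 3.1** *The denominators above are positive, $0<g_{ij}\le\exp(-(1-\eta)\mu_{ij})$, and $h_i\le(1+\eta)\mathbb EC_i$.*

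**Proof:** By independence, the stock constraints of $(LP)$, and (1),
$$\mathbb EZ_i\le R\gamma^{-B\Lambda}e^{(\gamma-1)B\alpha}\le Re^{-\alpha B(\gamma\ln\gamma-\gamma+1)}\le Re^{-\alpha}\le\eta/8 .$$
This gives the positivity claims and the bound on $h_i$.

Let $\theta=\mathbb E[Z_i(1-F_{ij})]$, so that $\theta\le1/2$. Conditioning on the success of one trial multiplies $\mathbb EZ_i$ by at most $\gamma$. Summing over the trials gives $\mathbb E[Z_iX_{ij}]\le\gamma\,\mathbb EZ_i\,\mathbb EX_{ij}$. Since $1-F_{ij}\le(1-\eta)X_{ij}/n_j$, we get
$$\theta\le\gamma\mu_{ij}\,\mathbb EZ_i\le\eta\mu_{ij}/2 .$$
Independence also gives $\mathbb EF_{ij}\le e^{-\mu_{ij}}$. The bound on $g_{ij}$ follows from $1/(1-\theta)\le e^{2\theta}$. ∎

The loss in the exponent is proportional to the seller's own contribution $\mu_{ij}$. For this reason the total loss does not grow with the number of sellers.

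**Lemma 3.2** *Given rational weights $W_0\ge0$ and $W_j>0$ for $j\in J$, we can find in polynomial time an outcome of the trials of seller $i$ with $X_{ij}\le\Lambda T_{ij}$ for all $j$, and*
$$\sum_{j\in J}W_jF_{ij}+W_0C_i\le\sum_{j\in J}W_jg_{ij}+W_0h_i .\tag{5}$$

**Proof:** Consider
$$\Psi=\sum_{j\in J}W_j\big(F_{ij}+g_{ij}Z_i(1-F_{ij})\big)+W_0(C_i+h_iZ_i).$$
It is at least the left side of (5). By the definitions of $g_{ij}$ and $h_i$, its expectation equals the right side.

Apart from the linear term $W_0C_i$, $\Psi$ is a linear combination of $O(R^2)$ products of functions of single trials. Its conditional expectations can thus be computed exactly in polynomial time. Fixing the trials one at a time, we find an outcome with $\Psi\le\mathbb E\Psi$. This outcome satisfies (5). If $Z_i\le1$, we are done by (4).

Suppose that $Z_i>1$. We have
$$\Psi-\mathbb E\Psi=\sum_{j\in J}W_j\big(F_{ij}(1-g_{ij})+g_{ij}(Z_i-1)(1-F_{ij})\big)+W_0\big(C_i+h_i(Z_i-1)\big).$$
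Since $0<g_{ij}\le1$, every term is non-negative, so every term vanishes. In particular, $F_{ij}=1$ for all $j\in J$. The empty sale then satisfies (5) as well, and we return it instead. ∎

**Lemma 3.3** *Step (iii) can be carried out in polynomial time so that it covers $J$, has loads at most $\Lambda T_{ij}$, and costs at most $(1+\eta)^2\alpha\,c(\mathbf x)$.*

**Proof:** Let $h=\sum_ih_i\le(1+\eta)\alpha\,c(\mathbf x)$. Once the sales of sellers $1,\dots,t$ are fixed, define
$$\Phi_t=\frac1\eta\sum_{j\in J}\ \prod_{i\le t}F_{ij}\prod_{i>t}g_{ij}\ +\ \frac{\sum_{i\le t}C_i+\sum_{i>t}h_i}{(1+\eta)h}.$$
If $h=0$, all light packages are free, and we omit the second term.

For $j\in J$, the light packages supply at least $(1-\eta)n_j$ units in $\mathbf x$. Hence $\sum_i\mu_{ij}\ge(1-\eta)^2\alpha$, and Lemma 3.1 gives $\prod_ig_{ij}\le\eta^2/(8R)$. Thus
$$\Phi_0\le\eta/8+1/(1+\eta)\le1 .$$

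For $t=1,\dots,m$, apply Lemma 3.2 to seller $t$, taking as weights the coefficients of $F_{tj}$ and $C_t$ in $\Phi_t$. This respects the load bounds and gives $\Phi_t\le\Phi_{t-1}$. All the weights have polynomial length.

At the end $\Phi_m\le1$, so the cost is at most $(1+\eta)h$, and $\prod_iF_{ij}\le\eta$ for every $j\in J$. By (4), the latter implies $\sum_iX_{ij}\ge n_j$. ∎

Steps (ii) and (iii) together give a $(\Lambda+2/\eta)$-feasible deal of cost at most $\big((1+\eta)^2\alpha+2/\eta\big)c(\mathbf x)$. Taking $\eta$ small in terms of $\varepsilon$ proves the following.

**Theorem 3.4** *Fix $B\ge1$ and $\varepsilon>0$. Given a feasible DSP instance of width at least $B$, one can find in deterministic polynomial time a $\big((\gamma_B+\varepsilon)\ln R+O_\varepsilon(1)\big)$-feasible deal of cost at most $\big((1+\varepsilon)\ln R+O_\varepsilon(1)\big)OPT$. The same holds whenever $(LP)$ is feasible, with its value in place of $OPT$.*

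### 3.2 Hardness

In this section $\gamma=\gamma_B$.

A *label cover* instance consists of a bipartite graph $(U,V,E)$, a probability distribution supported on all of $E$, a label set $[L]$, and a partial map $\pi_f:[L]\to[L]$ for each edge $f$. A labeling $\sigma$ satisfies $f=(u,v)$ if $\pi_f(\sigma(u))=\sigma(v)$. The *value* is the maximum, over labelings, of the probability that a random edge is satisfied.

We use the following theorem of Dinur and Steurer [DS-14]. *For every constant $c>0$, given a label cover instance of size $\nu$ with at most $\nu$ labels, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-c}$.* We take $c=3$. We may assume that $\nu$ is large and, by adding unused labels, that $L=\nu$.

#### 3.2.1 The Reduction

**Words and Patterns:** Let $k>\gamma B$ be an integer. A *word* is a map $\omega:[L]\to\mathbb Z_k$. A *pattern* is a map $\varphi:D\to\mathbb Z_k$ with $D\subseteq[L]$, and its size is $|D|$. We say that

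- $\omega$ *avoids* $\varphi$ if $\omega(b)\ne\varphi(b)$ for all $b\in D$;
- $\omega$ *overloads* $\varphi$ if $\omega(b)-\varphi(b)\in\{0,\dots,B-1\}$ for at least $\gamma B|D|/k$ labels $b\in D$.

Equation (1) says that, for large $k$, a random word has these two properties with nearly the same exponential rate. This leads to the next lemma, which is proved in the Appendix.

**Lemma 3.5** *For every $B$ and $\eta\in(0,1)$ there is an integer $k>\gamma B$ with the following property. For every sufficiently large perfect square $q$ and every $L\ge q$, one can construct, in time polynomial in $L$ and $2^q$, sets of words $\Omega_0,\Omega_1$ with*
$$|\Omega_0|,|\Omega_1|\le L\exp\big((1+\eta)q/k\big),$$
*such that every pattern of size $q$ is avoided by some word of $\Omega_0$ and overloaded by some word of $\Omega_1$.*

**The DSP Instance:** Fix $\eta$ and the corresponding $k$. Let $q$ be the least perfect square that is at least $k(k+3)(\ln\nu)/\eta$. Thus $q=O(\log\nu)$, and Lemma 3.5 takes polynomial time.

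A *star* is a tuple $S=(f_t)_{t\in\mathbb Z_k}$ of edges $f_t=(u_t,v)$ with a common endpoint $v\in V$. Repetitions are allowed. The goods are

- a *counter* $(t,u)$ for every $t\in\mathbb Z_k$ and $u\in U$;
- a good $(S,0,\omega)$ for every star $S$ and $\omega\in\Omega_0$;
- a good $(S,1,\omega)$ for every star $S$ and $\omega\in\Omega_1$.

The buyer needs one unit of each good. A single seller holds $B$ units of each, and offers a package $(t,u,a)$ for every $t\in\mathbb Z_k$, $u\in U$ and $a\in[L]$. This package contains one unit of the counter $(t,u)$. In addition, for every star $S$ such that $u_t=u$ and $b=\pi_{f_t}(a)$ is defined, it contains one unit of

- each $(S,0,\omega)$ with $\omega(b)=t$;
- each $(S,1,\omega)$ with $\omega(b)-t\in\{0,\dots,B-1\}$.

The width is at least $B$. There are at most $\nu^k$ stars, so
$$R\le k\nu+2\nu^{k+1}e^{(1+\eta)q/k}\le\nu^{k+3}e^{(1+\eta)q/k}\le e^{(1+2\eta)q/k}.\tag{6}$$
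In particular, the instance has polynomial size.

#### 3.2.2 Analysis

**Lemma 3.6** *If the label cover instance has value 1, the DSP instance is feasible.*

**Proof:** Let $\sigma$ satisfy all edges. Buy $(t,u,\sigma(u))$ once for every $t$ and $u$. Every counter has load 1. In a star at $v$, all $k$ relevant packages project to the same label $b=\sigma(v)$. Hence $(S,0,\omega)$ is supplied only by $t=\omega(b)$, and $(S,1,\omega)$ by exactly $B$ values of $t$. All loads lie between 1 and $B$. ∎

**Lemma 3.7** *If the value is at most $(\log\nu)^{-3}$, every deal that covers the order has some load at least $\gamma Bq/k$.*

**Proof:** Suppose that a deal covers the order with all loads below $\gamma Bq/k$, which is less than $q$. Let $A(t,u)$ be the set of labels $a$ for which $(t,u,a)$ is bought. The counters ensure that $1\le|A(t,u)|\le q$. For a star $S$, let $D_t=\pi_{f_t}(A(t,u_t))$.

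We first show that in some star the sets $D_t$ are pairwise disjoint. Draw a random star by taking $v$ as the endpoint of a random edge, and then drawing $k$ independent edges conditioned on having endpoint $v$. If no star has disjoint sets, then some fixed $t\neq t'$ satisfy
$$\Pr[D_t\cap D_{t'}\ne\emptyset]\ge1/k^2 .$$
Label each $u\in U$ by a uniform element of $A(t,u)$. For each $v\in V$, independently draw an edge $f'=(u',v)$ conditioned on $v$, and a uniform $a'\in A(t',u')$. Label $v$ by $\pi_{f'}(a')$, or arbitrarily if this is undefined. For a random edge $f=(u,v)$, the pair $(f,f')$ is distributed as $(f_t,f_{t'})$. So $f$ is satisfied with probability at least $1/(k^2q^2)$. For large $\nu$ this exceeds $(\log\nu)^{-3}$, a contradiction.

Fix a star $S$ with disjoint sets. Define a pattern $\varphi$ on $D=\bigcup_tD_t$ by setting $\varphi(b)=t$ for $b\in D_t$.

If $|D|\le q$, extend $\varphi$ to a pattern of size $q$, and take $\omega\in\Omega_0$ that avoids it. No purchased package contains $(S,0,\omega)$, so the order is not covered.

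If $|D|>q$, restrict $\varphi$ to $q$ labels, and take $\omega\in\Omega_1$ that overloads the restriction. Each $b\in D_t$ is the projection of a purchased package $(t,u_t,a)$, and different labels come from different packages. At least $\gamma Bq/k$ of these packages contain $(S,1,\omega)$, contradicting the assumed load bound. ∎

By (6), the load in Lemma 3.7 is at least $\gamma\ln R/(1+2\eta)$ times the stock $B$. With $\eta$ small, the two lemmas yield our main lower bound.

**Theorem 3.8** *Fix an integer $B\ge1$ and $\varepsilon\in(0,1)$. It is NP-hard to distinguish feasible DSP instances from those with no $(\gamma_B-\varepsilon)\ln R$-feasible deal. This holds for one seller with $B$ units of every good, unit demands, and packages in $\{0,1\}^R$.*

**Corollary 3.9** *For every fixed $\varepsilon\in(0,1)$, minimum membership set cover on $R\ge2$ elements has a polynomial time $(e+\varepsilon)\ln R$-approximation. Approximating it within $(e-\varepsilon)\ln R$ is NP-hard, even when an exact cover is promised to exist.*

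**Proof:** A set system is a DSP instance with one seller and unit demands. With stock $z$ of every good, it is feasible exactly when there is a cover of membership at most $z$. The hardness is therefore Theorem 3.8 with $B=1$.

For the algorithm, take the least integer $z$ for which $(LP)$ is feasible. It is at most the optimal membership. Apply Theorem 3.4 with $B=1$ and $\varepsilon/2$. The additive constant is absorbed once $R$ exceeds a constant depending on $\varepsilon$. For smaller $R$ there are only constantly many distinct sets, and we use exhaustive search. ∎

## A Constructing the Words

**Proof of Lemma 3.5:** Let $s=\sqrt q$. A uniformly random word avoids a given pattern of size $s$ with probability $\exp(-\kappa_0s/k)$, where $\kappa_0=-k\ln(1-1/k)$. It overloads the pattern with probability $\Pr[\mathrm{Bin}(s,B/k)\ge\gamma Bs/k]$. By Stirling's formula, applied to the first term of this tail, the probability is at least $\exp(-\kappa_1s/k-o(s))$ for fixed $k$, where
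$$\kappa_1=\gamma B\ln\gamma+(k-\gamma B)\ln\frac{k-\gamma B}{k-B}.$$
As $k\to\infty$, we have $\kappa_0\to1$ and, by (1), $\kappa_1\to B(\gamma\ln\gamma-\gamma+1)=1$. Fix $k>\gamma B$ such that both are below $1+\eta/2$. For large $s$, both probabilities are then at least
$$\rho=\exp\big(-(1+\eta/2)s/k\big).$$

We construct $\Omega_0$ and $\Omega_1$ in the same way. Below, *serves* means "avoids" for $\Omega_0$ and "overloads" for $\Omega_1$. In both cases, a word that serves several patterns with disjoint domains also serves their union. Let $Q=q^2$. We first work with the label set $\{0,\dots,Q-1\}$.

**Small patterns.** There are at most $(Qk)^s=e^{o(q)}$ patterns of size $s$. For any collection of them, a random word serves at least a $\rho$ fraction in expectation. We find such a word by fixing its letters one at a time, using conditional probabilities computed from the binomial distribution. Repeating this on the unserved patterns gives, in time $e^{o(q)}$, a set $\Gamma$ of words that serves every pattern of size $s$, with
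$$|\Gamma|\le1+s\ln(Qk)/\rho .$$

**Patterns of size $q$.** In every possible way, divide $\{0,\dots,Q-1\}$ into $s$ consecutive intervals, and on each interval copy the letters of some word of $\Gamma$. The resulting set $\Gamma'$ has size at most
$$Q^s|\Gamma|^s\le\exp\big((1+\eta/2)q/k+o(q)\big).$$
For a pattern of size $q=s^2$, some division puts exactly $s$ of its labels in each interval. Each part is served by a word of $\Gamma$, so the whole pattern is served by a word of $\Gamma'$.

**The original labels.** Choose a prime $p$ with $L<p\le2L$. For $1\le a<p$, let $H_a(b)=(ab\bmod p)\bmod Q$, as in [FKS-84]. If $H_a(b)=H_a(b')$ for distinct $b,b'\in[L]$, then $a(b-b')$ or its negative is, modulo $p$, a positive multiple of $Q$ below $p$. So each pair of labels collides for at most $2(p-1)/Q$ values of $a$. Since $2\binom q2<Q$, every set of $q$ labels is mapped injectively by some $H_a$.

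Take all words $\omega\circ H_a$ with $\omega\in\Gamma'$ and $1\le a<p$. Given a pattern of size $q$ on $[L]$, choose $H_a$ injective on its domain, and choose $\omega$ that serves the image pattern. Then $\omega\circ H_a$ serves the given pattern. For large $q$, the number of words is at most $2L|\Gamma'|\le L\exp((1+\eta)q/k)$. All steps take time polynomial in $L$ and $2^q$. ∎
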